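# Predictive Mirror Descent under Persistent Noise: Short Memory Fails, Power-Law Memory Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction makes mirror descent converge in monotone games when feedback is exact, so one expects a small last-iterate error when feedback is slightly noisy. We show that this expectation is false, and then give a design for which it holds. In one smooth convex–concave game with a unique, interior, nondegenerate equilibrium, every entropic mirror flow with a short-memory predictor drifts to the boundary at every positive noise level. This covers optimistic, extra-gradient and auxiliary-memory methods with fixed gains. We then weight past feedback by a power of its age. The resulting rule is uncoupled and time-invariant, and uses no information about the game. In general mirror geometry, it is globally stable under small noise in every Lipschitz monotone game with a unique interior equilibrium. At a nondegenerate equilibrium its last-iterate error is $O(\sigma+T^{-\beta})$ in every moment and at every horizon $T$, where $\sigma$ is the noise level and $\beta\in(0,1)$ is the memory exponent. No growth condition or localization is needed. In affine games, a suitable exponent also removes the restriction to small noise.

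## I. Introduction

Players who learn in a game adjust their strategies from the feedback they receive. Mirror descent does this by accumulating gradients in a dual space and mapping the result to a strategy. Its time averages approach equilibrium in monotone games, but the strategies actually played may cycle [2]. Prediction is the standard remedy. Mirror-prox [3] and optimistic mirror descent [4] evaluate the gradient at a predicted state, and their last iterates converge under exact feedback [5], [6].

Pan, Li and Zhu [1] derive the prediction from a differential game with an auxiliary memory state, and study the resulting flow under Brownian noise. Their error bounds hold until the trajectory leaves a neighborhood of equilibrium, and their exit estimate becomes vacuous at long horizons. They also assume a growth condition that excludes the purely rotational directions for which prediction is introduced. They close by asking for guarantees beyond the local regime and under weaker growth assumptions.

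The underlying question is whether a fixed predictive memory can be **exact** without noise and also **stable** under small persistent noise, from every initial state and for all time. We give three results.

1. **Short memory cannot do this** (Theorem 1). In one explicit game, the limiting mean-square error is at least $1/8$, however small the noise. The predictor may be nonlinear, may query the game many times, and may even know the game.
2. **Power-law memory can** (Theorem 2). It works in every Lipschitz monotone game with a unique interior equilibrium.
3. **In affine games, power-law memory has no noise threshold** (Theorem 3).

**Related Works.** Last-iterate convergence under noise has been obtained with time-varying parameters, through separated step sizes [7], second-order dynamics with diminishing steps [8], and anytime schedules [9]. Here all gains are fixed. For fixed gains, ordinary mirror descent concentrates in strongly monotone games [10] and moves toward the boundary in zero-sum games [10]–[12]. Exponential discounting stabilizes it but shifts the equilibrium [13]. Strictly passive prediction filters give local stability without noise [14]. Cai et al. [15] showed that a lack of forgetting can make deterministic optimistic methods arbitrarily slow. Under noise, Theorem 1 gives outright divergence. We know of no earlier global, infinite-horizon guarantee of the kind in Theorem 2 for an exact mirror flow with fixed linear memory.

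Two tools come from other areas. The convexity identity in Lemma 2 underlies Zames–Falb multipliers [16] and energy estimates for fractional equations [17]. The slowly growing barrier in Lemma 3 adapts an idea from regularity theory for nonlocal equations [18].

## II. Problem Formulation

**Preliminaries and Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, and $*$ for convolution on $[0,\infty)$. The Bregman divergence of $f$ is $D_f$. The Fenchel coupling is $\mathcal{FC}_\phi(y,x)=\phi(y)+\phi^*(x)-\langle x,y\rangle\ge0$. Positive constants $c,C$ may change from line to line.

**Convex Game.** Player $i$ chooses $y_i$ in a compact convex set $\mathcal Y_i$ with nonempty interior. Simplices are written in affine coordinates. The cost $\psi_i$ is convex in $y_i$. The pseudo-gradient $\Psi=\operatorname{col}(\nabla_i\psi_i)$ is Lipschitz and monotone on $\mathcal Y=\prod_i\mathcal Y_i$. By Minty's lemma, $y$ is a Nash equilibrium if and only if

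$$\langle\Psi(y'),y-y'\rangle\le0\quad\text{for all }y'\in\mathcal Y.$$

**Predictive Mirror Descent.** Each player has a continuous, strongly convex potential $\phi_i$ on $\mathcal Y_i$. With $\phi=\sum_i\phi_i$, the mirror map $\nabla\phi^*$ is Lipschitz. We study

$$
\begin{aligned}
dX_t&=-\Psi(\hat Y_t)\,dt+\Sigma_t\,dW_t,\qquad X_0=x_0,\\
\hat X_t&=X_t+E_t,\qquad \hat Y_t=\nabla\phi^*(\hat X_t).
\end{aligned}\tag{1}
$$

The Brownian motion $W$, relative to a filtration $(\mathcal F_t)$, collects all noise channels. The prediction $E$ and the diffusion $\Sigma$ are progressively measurable, and $|\Sigma_t|\le\sigma$.

**Short Memory.** A predictor has *short memory* if, for some finite $b$ known at time zero,

$$|E_t|\le b(1+\Gamma_t),\qquad \Gamma_t=\sup_{0\le s\le t}\frac{|W_t-W_s|}{1+t-s}.\tag{2}$$

Thus the prediction is at most of the order of a moving average of noisy gradients. Every bounded predictor qualifies.

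With constant diffusions, so does any filter of noisy gradients whose kernel satisfies $h(\infty)=0$ and $\int_0^\infty(1+t)|h'(t)|\,dt<\infty$. Indeed, $h$ is integrable, $\Psi$ is bounded, and

$$\int_0^th(t-s)\,dW_s=h(t)W_t-\int_0^th'(r)(W_t-W_{t-r})\,dr .$$

This includes the two-channel flow of [1],

$$dE_t=-\alpha E_t\,dt-\alpha\eta\,\Psi(\nabla\phi^*(X_t))\,dt+\widetilde\Sigma\,d\widetilde W_t,$$

for all $\alpha,\eta>0$. Constant-step optimistic and extra-gradient multiplicative weights with i.i.d. Gaussian gradient errors also satisfy (1)–(2), with $\hat X_t$ held fixed during each step.

**Power-Law Memory.** Fix $\beta\in(0,1)$. Our design is

$$\hat X_t=x_0+\int_0^tk(t-s)\,dX_s,\qquad k(t)=(1+t)^{\beta-1}.\tag{3}$$

It uses only each player's own feedback at the played profile. Since $\Psi\circ\nabla\phi^*$ is Lipschitz, (1) and (3) have a unique solution. The rule is a mixture of exponential memories over all relaxation rates, because $k$ is the Laplace transform of the probability density proportional to $\alpha^{-\beta}e^{-\alpha}$.

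## III. Memory and Global Stochastic Stability

### A. Failure of short memory

Player 1 mixes three actions with probabilities $(\frac{\lambda+\mu}2,\frac{\lambda-\mu}2,1-\lambda)$, where $|\mu|\le\lambda\le1$. Player 2 mixes two actions with probabilities $(\pi,1-\pi)$. Let

$$\psi_1=-\psi_2=\tfrac12(2\lambda-1)(2\pi-1)+\frac{\mu^2}{1+\lambda}.\tag{4}$$

This game is smooth and convex–concave. We have $\max_\pi\psi_1=|\lambda-\frac12|+\mu^2/(1+\lambda)$ and $\min_{\lambda,\mu}\psi_1=-|\pi-\frac12|$. Hence the unique equilibrium is $y^\star=(\frac12,0,\frac12)$. The Jacobian of $\Psi$ there is invertible.

Both players use the entropic potential. With $S(x)=1/(1+e^{-x})$, the mirror map is

$$\lambda=S\big(x^\lambda+\log(2\cosh x^\mu)\big),\qquad \mu=\lambda\tanh x^\mu,\qquad \pi=S(x^\pi).$$

Put $\vartheta=\hat\mu/(1+\hat\lambda)\in[-\frac12,\frac12]$. The drifts of $X^\lambda$, $X^\mu$ and $X^\pi$ are, respectively,

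$$1-2\hat\pi+\vartheta^2,\qquad -2\vartheta,\qquad 2\hat\lambda-1 .\tag{5}$$

When the first two actions are in use, noise makes $\vartheta$ fluctuate, and the term $\vartheta^2$ pushes $X^\lambda$ outward. When they are unused, that term vanishes. A large cycle therefore gains energy in proportion to its length, while prediction acts only near its switching times. The next lemma, proved in Appendix A, makes this precise. Write

$$V_t=|X_t^\lambda|+|X_t^\pi|,\qquad \mathcal A=\{\liminf_{t\to\infty}V_t/t>0\}.$$

**Lemma 1 (Escape from far away).** *In game (4), fix $b$ and a constant diffusion $\Sigma$ of rank three. There is $R_0$ such that $\mathbb P(\mathcal A\mid\mathcal F_0)\ge\frac12$ whenever (2) holds, $|X_0^\mu|\le b$ and $V_0\ge R_0$.*

**Theorem 1.** *In game (4) with entropic potentials, let $\Sigma$ be any constant matrix of rank three. For every short-memory predictor and every initial state, $|X_T|\to\infty$ and $|\hat X_T|\to\infty$ in probability. Consequently $\hat Y_T$ approaches the boundary of $\mathcal Y$ in probability, and*

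$$\liminf_{T\to\infty}\mathbb E|\hat Y_T-y^\star|^2\ge\tfrac18 .$$

*Proof.* Condition on $\mathcal F_0$, so that $b$ is constant. If $\Gamma'$ is defined from the Brownian motion restarted at time $t$, then $\Gamma_{t+u}\le\Gamma_t+\Gamma'_u$.

Fix $m>0$ and suppose $|X_t^\mu|+\Gamma_t\le m$. Choose $v$ with $\Sigma v=(0,0,2)$, and let $\epsilon\in\{-1,1\}$ be a sign of $X_t^\pi$. For each $R$, the event

$$\sup_{0\le u\le R}|W_{t+u}-W_t-\epsilon vu|\le1$$

has a positive conditional probability that does not depend on $t$ or on the past.

On this event, $\Gamma\le m+|v|+2$ throughout $[t,t+R]$, so $|E|\le b':=b(m+|v|+3)$ there. The drift of $X^\mu$ points toward zero whenever $|X^\mu|>|E|$, and the drift of $X^\pi$ has modulus at most one. Therefore

$$|X^\mu_{t+R}|\le b'':=m+b'+2|\Sigma|,\qquad |X^\pi_{t+R}|\ge R-|\Sigma| .$$

After time $t+R$, the predictor satisfies (2) with constant $b''$ for the restarted Brownian motion. Since $b''$ does not depend on $R$, we can choose $R$ large enough to apply Lemma 1. This gives $c_m>0$ such that, for all $t$,

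$$\mathbb P(\mathcal A\mid\mathcal F_t)\ge c_m\quad\text{on }\{|X_t^\mu|+\Gamma_t\le m\}.$$

By Lévy's zero–one law, the left side tends to zero almost surely on $\mathcal A^c$. On $\mathcal A$ we have $|X_t|\to\infty$. Hence $\mathbb P(|X_t|+\Gamma_t\le m)\to0$ for every $m$.

The families $(\Gamma_t)$ and $(E_t)$ are tight, so $|X_t|$ and $|\hat X_t|$ both diverge in probability. Finally, the squared distance from $y^\star$ to the boundary is $1/8$. ∎

**Remark 1 (Finite-dimensional filters).** Replace the kernel in (3) by $k_\infty+h$, where $k_\infty\ge0$ and $h$ is the impulse response of a stable finite-dimensional filter. If $k_\infty>0$, Theorem 1 applies after a change of time scale. If $k_\infty=0$, the rule is not exact: without noise, $\hat Y_t\to y^\star$ forces $\hat X_t\to x_0$, so play must have started at equilibrium. No such filter is both exact and stable.

### B. Assumptions and energy balance for power-law memory

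**Assumption 1.** The game has a unique equilibrium $y^\star$. Moreover, $y^\star=\nabla\phi^*(x^\star)$, where $\phi^*$ is $C^3$ near $x^\star$ and $\nabla^2\phi^*(x^\star)\succ0$.

Then $y^\star$ is interior and $\Psi(y^\star)=0$. For the entropic potential, the assumption says only that the equilibrium is unique and interior.

We call $y^\star$ *regular* if $\Psi$ is $C^2$ near $y^\star$ and $J=D\Psi(y^\star)$ is invertible. The symmetric part of $J$ may be zero, as in matching pennies.

Define

$$H(x)=D_{\phi^*}(x,x^\star),\qquad \rho(x)=\max\{H(x),\sqrt{H(x)}\}.$$

The function $H$ is convex, Lipschitz, and comparable to $|x-x^\star|^2$ near $x^\star$. Hence, globally,

$$c|x-x^\star|\le\rho(x)\le C|x-x^\star|,\qquad H=\rho\min\{\rho,1\},\qquad |\nabla H|\le C\min\{\rho,1\}.\tag{6}$$

We next invert the memory. A completely monotone kernel with $k(0)=1$ has a completely monotone companion $\ell$ satisfying $k+\ell*k=1$ [19, Ch. 5, §5]. Put $\nu=-\ell'$. Smoothness of $k$ makes $\ell(0)$ and $\nu(0)$ finite.

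The Laplace transform of $\ell$ is $1/(z\hat k(z))-1$. Karamata's Tauberian theorem and the monotone density theorem therefore give

$$\ell(r)\sim c_\beta r^{-\beta},\qquad \nu(r)\sim\beta c_\beta r^{-1-\beta},\qquad c_\beta=\frac{\sin(\pi\beta)}{\pi}.$$

In particular, $\nu(r)$ is comparable to $(1+r)^{-1-\beta}$ on $[0,\infty)$. Define

$$\Phi f(t)=\dot f(t)+\int_0^\infty\big(f(t)-f(t-r)\big)\nu(r)\,dr .$$

On functions that vanish at negative times, $\Phi f=(f+\ell*f)'$, and $k$ is the fundamental solution. Treating the history before $t-\Delta$ as a forcing term gives

$$f(t)=k(\Delta)f(t-\Delta)+\int_0^\Delta k(s)\Big[\Phi f(t-s)+\int_\Delta^\infty f(t-r)\nu(r-s)\,dr\Big]ds.\tag{7}$$

Taking $f=1$ shows that

$$P_\Delta(dr)=k(\Delta)\delta_\Delta(dr)+\Big(\int_0^\Delta k(s)\nu(r-s)\,ds\Big)dr$$

is a probability measure on $[\Delta,\infty)$. For $x\ge2$,

$$P_\Delta(r>x\Delta)\le\ell((x-1)\Delta)\int_0^\Delta k\le Cx^{-\beta}.\tag{8}$$

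We first study a deterministic path with a disturbance $d$ that is continuous on $[0,\infty)$ and zero at negative times:

$$\Phi Z=-\Psi(\nabla\phi^*(Z))+d\quad(t>0),\qquad Z_t=x_0\quad(t\le0).\tag{9}$$

Write $y_t=\nabla\phi^*(Z_t)$ and $g_t=\langle\Psi(y_t),y_t-y^\star\rangle\ge0$.

**Lemma 2 (Energy over a window).** *For $0<\Delta\le t$,*

$$
\begin{aligned}
H(Z_t)\le{}&k(\Delta)H(Z_{t-\Delta})+\int_0^\Delta\!\!\int_\Delta^\infty k(s)\nu(r-s)\Lambda(s,r)\,dr\,ds\\
&+\int_0^\Delta k(s)\big[\langle y_{t-s}-y^\star,d_{t-s}\rangle-g_{t-s}\big]ds,
\end{aligned}\tag{10}
$$

*where $\Lambda$ satisfies both*

$$\Lambda(s,r)\le H(Z_{t-r})\qquad\text{and}\qquad\Lambda(s,r)\le\langle y_{t-s}-y^\star,Z_{t-r}-x^\star\rangle.\tag{11}$$

*Proof.* We have $\nabla H(Z_t)=y_t-y^\star$ and $D_H(Z_{t-r},Z_t)=\mathcal{FC}_\phi(y_t,Z_{t-r})$. Taking the inner product of (9) with $\nabla H(Z_t)$ gives

$$\Phi[H(Z)](t)+g_t+\int_0^\infty\mathcal{FC}_\phi(y_t,Z_{t-r})\nu(r)\,dr=\langle y_t-y^\star,d_t\rangle .$$

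Insert this into (7), and discard the nonnegative couplings between two times inside the window. The result is (10) with

$$\Lambda(s,r)=H(Z_{t-s})+\langle\nabla H(Z_{t-s}),Z_{t-r}-Z_{t-s}\rangle .$$

The tangent plane of $H$ at $Z_{t-s}$ lies below $H$ at $Z_{t-r}$, and is nonpositive at $x^\star$. These two facts give (11). ∎

The next lemma shows that the state cannot exceed its own recent past unless the disturbance is appreciable. It holds at all amplitudes, provided each amplitude is observed on its own time scale. For $R>0$ and a small $\kappa>0$, put

$$a(R)=\min\{R,1\},\qquad \tau(R)=\max\{R,1\}^{1/\beta},\qquad B_R(u)=R\Big(1+\frac u{\tau(R)}\Big)^\kappa .$$

Note that $R=a\tau^\beta$. Call $t$ a *record of height $R$* if $\rho(Z_t)=R$ and $\rho(Z_{t-u})\le B_R(u)$ for all $u\ge0$.

**Lemma 3 (Records require a disturbance).** *Let Assumption 1 hold. Fix an even integer $p>1/\beta$ and $r_0>0$. If $y^\star$ is regular, $r_0=0$ is also allowed. There are $L\ge1$, $\kappa\in(0,\beta/4]$ and $\delta>0$, independent of $x_0$ and $d$, with the following property. If $t$ is a record of height $R>r_0$ and*

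$$\frac1\Delta\int_{t-\Delta}^t|d_s|^p\,ds\le(\delta a(R))^p,\qquad \Delta=L\tau(R),\tag{12}$$

*then $t<\Delta$ and $R\le2\rho(x_0)$.*

*Proof.* The constants below do not depend on $R,L,\kappa,\delta$. We will choose $L$ large, and then $\kappa$ and $\delta$ small in terms of $L$. In particular, we require $(1+2L)^\kappa\le2$ and $\delta\le L^{-\beta}$.

By (6), $H(Z_t)=Ra$ and $H(Z_{t-r})\le Ra(1+r/\tau)^{2\kappa}$. On $[t-2\Delta,t]$ we also have $|Z-x^\star|\le CR$ and $|y-y^\star|\le Ca$.

Since $p>1/\beta$, Hölder's inequality and (12) bound the disturbance term in (10) by

$$C\Delta^\beta\delta a^2=CL^\beta\delta\,Ra.$$

*Early records.* If $t\le0$, then $R=\rho(x_0)$. If $0<t<\Delta$, apply (10) on the window $[0,t]$. This gives $Ra\le H(x_0)+CL^\beta\delta Ra$, so $R\le2\rho(x_0)$ for small $\delta$. It remains to exclude $t\ge\Delta$.

*Step 1: average play is away from equilibrium.* Fix a smooth probability density $\chi_1$ with compact support in $(0,1)$, and let $\chi(s)=\chi_1(s/\Delta)/\Delta$. Denote by $\bar y$, $\bar g$ and $\bar\Psi$ the $\chi$-averages of $y_{t-s}$, $g_{t-s}$ and $\Psi(y_{t-s})$.

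For $s\in[0,\Delta]$ and $r\in[\Delta,2\Delta]$,

$$k(s)\nu(r-s)\ge c\Delta^{-2}\ge c_0\chi(s)/\Delta .$$

On this portion of the kernel, whose mass is $c_0$, use the second bound in (11). On the rest, use the first. By (8), for fixed $L$,

$$\int(1+r/\tau)^{2\kappa}P_\Delta(dr)\longrightarrow1\quad\text{as }\kappa\to0,$$

uniformly in $R$. Choose $\kappa$ so that this integral is at most $1+c_0/4$. Choose $\delta$ so that the disturbance term is at most $c_0Ra/4$.

Since $\int_0^\Delta k(s)g_{t-s}\,ds\ge c\Delta^\beta\bar g$, dividing (10) by $Ra$ yields

$$\frac{c_0}2+cL^\beta\frac{\bar g}{a^2}\le C\frac{|\bar y-y^\star|}a.$$

Therefore

$$c_1a\le|\bar y-y^\star|\le Ca,\qquad \bar g\le CL^{-\beta}a^2.\tag{13}$$

*Step 2: average feedback is small.* Average (9) against $\chi$. Integration by parts bounds the derivative term by $CR/\Delta$. Moreover,

$$\Big|\int\chi(s)(Z_{t-s}-Z_{t-s-r})\,ds\Big|\le
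\begin{cases}CR\,r/\Delta,&r\le\Delta,\\ CR\,(r/\Delta)^\kappa,&r>\Delta.\end{cases}$$

The first bound follows by moving the shift onto $\chi$, and the second from the record property. Integrating against $\nu$ gives at most $CR\Delta^{-\beta}=CaL^{-\beta}$. The average of $d$ is at most $C\delta a$ in modulus. Thus

$$|\bar\Psi|\le CaL^{-\beta}.\tag{14}$$

*Step 3: monotonicity gives a contradiction.* For every $y'\in\mathcal Y$, averaging the monotonicity inequality gives

$$\langle\Psi(y'),\bar y-y'\rangle\le\bar g+\langle\bar\Psi,y^\star-y'\rangle\le CL^{-\beta}a\,(a+|y'-y^\star|).\tag{15}$$

We claim that some $y'$ with $|y'-y^\star|\le Ca$ makes the left side at least $c_2a^2$.

For $a$ bounded away from zero, this follows from (13) and compactness. Indeed, $y\mapsto\max_{y'}\langle\Psi(y'),y-y'\rangle$ is continuous, and by Minty's lemma it is positive except at $y^\star$.

For small $a$ in the regular case, put $e=(\bar y-y^\star)/a$ and $y'=y^\star+a\gamma J^\top e$. Then

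$$a^{-2}\langle\Psi(y'),\bar y-y'\rangle=\gamma|J^\top e|^2+O(\gamma^2)+O(a).$$

Since $c_1\le|e|\le C$ and $J$ is invertible, a small fixed $\gamma>0$ proves the claim.

For large $L$, the claim contradicts (15). ∎

### C. Global terminal-time bounds

**Theorem 2.** *Let Assumption 1 hold, let $\beta\in(0,1)$, and use the power-law memory (3) in (1).*

*(a) For every $\varepsilon>0$ there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all $x_0$,*

$$\limsup_{T\to\infty}\mathbb E|\hat X_T-x^\star|^2\le\varepsilon .$$

*(b) If $y^\star$ is regular, there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, all $x_0$, all $q\ge1$ and all $T\ge0$,*

$$\|\hat X_T-x^\star\|_q\le C_q\,\sigma+C_q(x_0)\,(1+T)^{-\beta}.\tag{16}$$

*The same statements hold for $\hat Y_T-y^\star$.*

*Proof.* Let $dN=-N\,dt+\Sigma\,dW$, with $N_t=0$ for $t\le0$. Put $Z=\hat X-N$, extended by $x_0$ to negative times. Inverting (3) shows that $Z$ solves (9) with

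$$d_t=\Psi(\nabla\phi^*(Z_t))-\Psi(\hat Y_t)+N_t-\int_0^\infty(N_t-N_{t-r})\nu(r)\,dr.\tag{17}$$

Take $p,r_0,L,\kappa,\delta$ as in Lemma 3, and fix $T$. Appendix B constructs a random variable $\Xi$ with $\|\Xi\|_q\le C_q\sigma^p$ for all $q$, such that for all $u\ge0$ and $\Delta\ge1$,

$$\frac1\Delta\int_{T-u-\Delta}^{T-u}|d_s|^p\,ds\le C_*\sigma^p+\Xi\,\Delta^{-1/4}(1+u/\Delta)^{\kappa/4}.\tag{18}$$

The constants do not depend on $T$ or $x_0$.

The barrier $B_R$ increases with $R$. Define

$$R_*=\inf\{R>0:\ \rho(Z_{T-u})\le B_R(u)\text{ for all }u\ge0\},$$

so that $\rho(Z_T)\le R_*$. Suppose $R_*>r_0$. The path is bounded and continuous on $(-\infty,T]$, while the barrier tends to infinity. They therefore touch at some lag $u$, where $\rho(Z_{T-u})=R:=B_{R_*}(u)$.

Since $\kappa\le\beta$, we have $\tau(R)\le\tau(R_*)+u$. Hence, for $v\ge0$,

$$B_{R_*}(u+v)=R\Big(1+\frac v{\tau(R_*)+u}\Big)^\kappa\le B_R(v).$$

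Thus $T-u$ is a record of height $R\ge R_*$.

If (12) holds at this record, Lemma 3 gives $R\le2\rho(x_0)$ and $u\ge T-L\tau(2\rho(x_0))$. The identity $R=B_{R_*}(u)$ then implies $R_*\le C(x_0)(1+T)^{-\kappa}$.

If (12) fails, use (18) with $\Delta=L\tau(R)$, and write $a=a(R)$. We have $\Delta\ge R/a$ and $(1+u/\Delta)^\kappa\le R/R_*$, so

$$\delta^pa^p\le C_*\sigma^p+\Xi\,(a/R_*)^{1/4}.$$

Choose $\sigma_0\le1$ with $2C_*\sigma_0^p<\delta^p$. One of the two terms on the right is at least half of the left side.

- If it is the first, then $a<1$, and $R_*\le R=a\le C\sigma$.
- If it is the second, then $a^{p-1/4}R_*^{1/4}\le C\Xi$. Since $a\ge\min\{R_*,1\}$, this gives $R_*\le C(\Xi^{1/p}+\Xi^4)$.

Combining the cases with (6) and $\|N_T\|_q\le C_q\sigma$, we obtain

$$\|\hat X_T-x^\star\|_q\le Cr_0+C_q\sigma+C(x_0)(1+T)^{-\kappa},\tag{19}$$

where the coefficient of $r_0$ does not depend on $r_0$. Choosing first $r_0$ and then $\sigma_0$ small proves (a).

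In the regular case, take $r_0=0$. Appendix C improves the exponent $\kappa$ to $\beta$, which proves (b). The bounds for $\hat Y_T$ follow because the mirror map is Lipschitz. ∎

In an affine game, averaging the play also averages the feedback. Rapid fluctuations therefore cannot create a drift like the term $\vartheta^2$ in (5), and the restriction on $\sigma$ can be removed.

**Theorem 3.** *Let Assumption 1 hold, let $\Psi$ be affine, and use (3) with $\beta<1/2$. Then, for every $\sigma\ge0$, every $x_0$, every $q\ge1$ and every $T\ge0$,*

$$\|\hat X_T-x^\star\|_q\le C_q(x_0)\big(\sigma+\sigma^2+(1+T)^{-\beta}\big).$$

The proof is in Appendix D. In particular, consider entropic play in a zero-sum matrix game with a unique, fully mixed equilibrium. Every moment of $\mathrm{KL}(y^\star\|\hat Y_T)$ stays bounded in time, at every noise level.

**Remark 2 (Deterministic limit).** With $\sigma=0$, Theorem 2(a) gives exact convergence. The exponent in (16) cannot be improved when $x_0\ne x^\star$. If $\Psi(\hat Y_t)=o(t^{-\beta})$, then $k*\Psi(\hat Y)\to0$, and (3) would give $\hat X_t\to x_0$.

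### D. Illustration

Game (4) satisfies Assumption 1 and is regular, so Theorems 1 and 2 both apply to it. For small noise of full rank, the three types of memory compare as follows.

| Memory | Outcome in game (4) |
|---|---|
| Exponential discounting | Misses the equilibrium even without noise, unless started there |
| Mirror descent with any short-memory prediction | Limiting mean-square error at least $1/8$ |
| Power law (3) | Mean-square error $O(\sigma^2+T^{-2\beta})$ |

Theorem 1 is an asymptotic statement. At small noise the escape may be very slow, so a short simulation need not reveal it.

## IV. Conclusion

The local guarantees for the predictive flow of [1] cannot be extended to all monotone games and all horizons. The obstruction is shared by every short-memory predictor. Power-law memory overcomes it by retaining a fixed share of its influence on the time scale of every oscillation, however large.

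The positive results require a unique interior equilibrium, and small noise when the game is nonlinear. The design has an infinite-dimensional memory and a polynomial transient. Theorem 1 does not cover vanishing gains, or devices such as score clipping that violate (2). Boundary and non-unique equilibria remain open.

## Appendix

### A. Proof for Lemma 1

*Step 1: a bound depending only on the noise.* Extend $W$ independently to negative times. Let $b_t$ be the right side of (2), with the supremum taken over all $s\le t$. Then $|E_t|\le b_t$. The process $(b_t)$ is stationary and its supremum over a unit interval is integrable, so $b_t=o(t)$ almost surely.

Put $M=\Sigma W$. Since $M^\mu$ is a nondegenerate Brownian motion, there is a lag $h$ for which the event

$$I_t=\{|M^\mu_{t+h}-M^\mu_t|\ge b_t+b_{t+h}+4\}$$

has probability $p_0>0$. By the ergodic theorem for Brownian increments,

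$$e(t):=\sup_{0\le s\le t}\Big(b_s+|M_s|+\Big|\int_0^s\mathbf 1_{I_r}\,dr-p_0s\Big|\Big)=o(t)\quad\text{a.s.}$$

The drift of $X^\mu$ points toward zero when $|X^\mu_t|>b_t$, so $|X_t^\mu|\le3e(t)$.

*Step 2: noise keeps the average of $\vartheta^2$ positive.* On $I_t$, (5) gives

$$|\hat X^\mu_t|+|\hat X^\mu_{t+h}|+2\int_t^{t+h}|\vartheta_s|\,ds\ge4 .$$

Thus one of $|\hat X_t^\mu|$, $|\hat X^\mu_{t+h}|$ and $\int_t^{t+h}|\vartheta|$ is at least one. If $\hat\lambda\ge\frac12$ and $|\hat X^\mu|\ge1$, then $|\vartheta|\ge\tanh(1)/3>\frac14$. So, when $\hat\lambda\ge\frac12$ on $[t,t+h]$,

$$\mathbf 1_{I_t}\le16\vartheta_t^2+16\vartheta_{t+h}^2+h\int_t^{t+h}\vartheta_s^2\,ds .$$

Integrate this in $t$. For every interval $[t_1,t_2]$ on which $\hat\lambda\ge\frac12$, we get

$$\int_{t_1}^{t_2}\vartheta_s^2\,ds\ge\varepsilon(t_2-t_1)-h-2e(t_2),\qquad \varepsilon=\frac{p_0}{32+h^2}.\tag{20}$$

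*Step 3: large cycles double.* Let $L=4+4/\varepsilon$. We claim that there is $\delta>0$ with the following pathwise property. If $V_t=R\ge1/\delta$ and $e(t+LR)\le\delta R$, then

$$V\ge R/2\ \text{ on }[t,t+LR],\qquad V_{t+LR}\ge2R.\tag{21}$$

Otherwise, take counterexamples with $\delta\to0$. The drifts are bounded and the noise is $o(R)$. Along a subsequence, $(X^\lambda_{t+Rs},X^\pi_{t+Rs})/R$ converges uniformly on $[0,L]$ to a Lipschitz path $(x,z)$. Also, $\vartheta^2_{t+Rs}$ converges weakly to a function $P$ with values in $[0,\frac14]$.

Both $E$ and $X^\mu$ are $o(R)$. Hence $\hat\lambda\to\mathbf 1_{\{x>0\}}$ locally uniformly on $\{x\ne0\}$, and $\hat\pi\to\mathbf 1_{\{z>0\}}$ locally uniformly on $\{z\ne0\}$. By (5), almost everywhere,

$$\dot x=-\operatorname{sgn}z+P\ \text{ on }\{z\ne0\},\qquad \dot z=\operatorname{sgn}x\ \text{ on }\{x\ne0\}.$$

We have $P=0$ on $\{x<0\}$ because $|\vartheta|\le\hat\lambda$. We have $P\ge\varepsilon$ on $\{x>0\}$ by (20).

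A Lipschitz function has zero derivative almost everywhere on its zero set. The displayed derivatives are nonzero, so the times at which exactly one of $x,z$ vanishes form a null set. Consequently $v=|x|+|z|$ satisfies $\dot v=P\mathbf 1_{\{x>0\}}$ while it is positive. Since $v(0)=1$, we have $v\ge1$ throughout.

Let $m$ be the time spent in $\{x>0\}$, so that $z(L)-z(0)=2m-L$. If $v(L)<3$, then $m>(L-4)/2$, and $v(L)\ge1+\varepsilon m>3$, which is impossible. Thus $v(L)\ge3$. Together with $v\ge1$, this contradicts the failure of (21).

*Step 4: iteration.* Choose $R_0\ge1/\delta$ so that, with probability at least $\frac12$,

$$e(2LR)\le\delta R\quad\text{for all }R\ge R_0.$$

This event is independent of $\mathcal F_0$. On it, set $t_0=0$ and $t_{j+1}=t_j+LV_{t_j}$. By induction, (21) gives $V_{t_{j+1}}\ge2V_{t_j}$ and $t_{j+1}\le2LV_{t_j}$. For $t\in[t_j,t_{j+1}]$, it follows that $V_t\ge V_{t_j}/2\ge t/(4L)$. ∎

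### B. Proof for the noise estimate (18)

The Burkholder–Davis–Gundy (BDG) inequality gives $\|N_t\|_q\le C_q\sigma$. By Itô's formula and Young's inequality,

$$d|N|^p\le(-|N|^p+C\sigma^p)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le C\sigma^2|N|^{2p-2}\,dt .$$

Integrate over an interval $I$ of length $|I|\ge1$ and apply BDG again. The average of $|N|^p$ over $I$ is at most $C\sigma^p$ plus a variable whose $L^q$ norm is at most $C_q\sigma^p|I|^{-1/2}$.

By (17) and Jensen's inequality,

$$|d_t|^p\le C|N_t|^p+C\int_0^\infty|N_{t-r}|^p\nu(r)\,dr .$$

Since $\nu$ is integrable, Minkowski's inequality gives a constant $C_0$, independent of $q$, such that

$$\xi_I=\Big(\frac1{|I|}\int_I|d|^p-C_0\sigma^p\Big)_+\quad\text{satisfies}\quad\|\xi_I\|_q\le C_q\sigma^p|I|^{-1/2}.$$

For integers $j,m\ge0$, let $I_{j,m}=[T-(m+2)2^j,\,T-m2^j]$, and set

$$\Xi=4\sup_{j,m}\,2^{j/4}(1+m)^{-\kappa/4}\,\xi_{I_{j,m}} .$$

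Summing $q$-th moments gives $\|\Xi\|_q\le C_q\sigma^p$ for $q>4/\kappa$, and hence for every $q$.

Given $u$ and $\Delta$, choose $j$ with $2^{j-1}<\Delta\le2^j$, and let $m=\lfloor u/2^j\rfloor$. Then $I_{j,m}$ contains $[T-u-\Delta,T-u]$ and has length at most $4\Delta$. This proves (18) with $C_*=4C_0$. ∎

### C. Proof for the transient rate in Theorem 2

Put $f=Z-x^\star$ on $[0,\infty)$ and $A=J\nabla^2\phi^*(x^\star)$. Equation (9) becomes

$$\dot f+\ell(0)f-\nu*f+Af=\ell(t)f(0)+d+e,\qquad |e_t|\le C|f_t|^2 .$$

The bound on the remainder $e$ is global because $\Psi$ is bounded.

The matrix $A$ is invertible and is similar to a matrix with positive semidefinite symmetric part. Its eigenvalues are therefore nonzero and have nonnegative real parts. The symbol

$$\varphi(z)=z+\int_0^\infty(1-e^{-zr})\nu(r)\,dr$$

vanishes at zero and has positive real part elsewhere in $\{\operatorname{Re}z\ge0\}$. Thus $\det(\varphi(z)I+A)\ne0$ on that half-plane.

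For a linear integro-differential equation whose kernel is a finite measure, this condition implies that the fundamental solution $U$ and its derivative are integrable [19, Ch. 3, §3]. In particular, $U$ is bounded. Differentiating $\hat U=(\varphi I+A)^{-1}$ gives

$$tU(t)=(U*U)(t)+\big((r\nu(r))*U*U\big)(t).$$

The right side is bounded, so $|U(t)|\le C/(1+t)$. Splitting the following integral at $t/2$ and using $U\in L^1$, we get

$$\int_0^t|U(t-s)|(1+s)^{-\gamma}\,ds\le C_\gamma(1+t)^{-\gamma}\qquad(0<\gamma<1).$$

Now $f=Uf(0)+U*(\ell f(0)+d+e)$, with $\|d_t\|_q\le C_q\sigma$ and $\|e_t\|_q\le C\|f_t\|_{2q}^2$. Suppose that

$$\|f_t\|_q\le C_q\sigma+C_q(x_0)(1+t)^{-\gamma}\quad\text{for all }q.$$

Since $\sigma\le1$, the same bounds then hold with exponent $\min\{2\gamma,\beta\}$. Starting from $\gamma=\kappa$, which (19) provides, finitely many iterations prove (16). ∎

### D. Proof for Theorem 3

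Write $\Psi(y)=J(y-y^\star)$. Uniqueness makes $J$ invertible, so Theorem 2(b) covers $\sigma\le\sigma_0$. It suffices to prove $\|\hat X_T-x^\star\|_q\le C_q(x_0)(1+\sigma^2)$ for all $\sigma$.

In this appendix put $N_t=\int_0^tk(t-s)\Sigma_s\,dW_s$, with $N_t=0$ for $t\le0$, and $Z=\hat X-N$. Then $Z=x_0-k*\Psi(\hat Y)$ and $\Phi Z=-\Psi(\hat Y)$. Since $k$ decreases and $\Psi$ is bounded, $|Z_t-Z_s|\le C|t-s|^\beta$. Keep $L$ and $\kappa$ from Lemma 3.

**Claim.** *There is $\delta'>0$ such that every record $t$ of height $R\ge(1+\rho(x_0))/\delta'$ satisfies $\sup_{[t-L\tau(R),\,t]}|N|>\delta'R$.*

*Step 1: a scaling limit.* Otherwise, take counterexamples with $\delta'\to0$. Then $R\to\infty$, $t>0$ and $\tau=R^{1/\beta}$. Along a subsequence:

- $(Z_{t-\tau s}-x^\star)/R$ converges locally uniformly on $[0,\infty)$ to a path $z(s)$;
- $\min\{L,t/\tau\}$ converges to some $L_0$;
- $\hat Y_{t-\tau s}$ converges weakly on $(0,L_0)$ to a function $y(s)\in\mathcal Y$.

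Let $H_\infty(z)=\max_{y'\in\mathcal Y}\langle y'-y^\star,z\rangle$. Since $\phi$ is bounded, $|H(x)-H_\infty(x-x^\star)|\le C$. Hence $H_\infty(z(0))=1$ and $H_\infty(z(r))\le(1+r)^\kappa$. If $L_0<L$, then $z=0$ on $[L_0,\infty)$. In particular, $L_0>0$.

Convexity gives $\langle\hat Y-y^\star,\hat X-x^\star\rangle\ge H(\hat X)$, and $N=o(R)$ on the window. In the limit, $y(s)-y^\star\in\partial H_\infty(z(s))$ almost everywhere on $(0,L_0)$.

Put $k_\infty(s)=s^{\beta-1}$ and $\nu_\infty(r)=\beta c_\beta r^{-1-\beta}$. The rescaled kernels $\tau^{1-\beta}k(\tau s)$ and $\tau^{1+\beta}\nu(\tau r)$ converge to these, and are dominated by constant multiples of them. Apply (7) to $Z-x^\star$ and pass to the limit, using that $\Psi$ is affine. For $0\le s<L_0$,

$$z(s)=\int_s^{L_0}k_\infty(s'-s)j(s')\,ds',\qquad j(s)=-\Psi(y(s))+\int_{L_0}^\infty z(r)\nu_\infty(r-s)\,dr .$$

Here $|j(s)|\le C(L_0-s)^{-\beta}$.

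*Step 2: the limiting energy inequality.* We show that

$$1\le\int_0^{L_0}k_\infty(s)\langle y(s)-y^\star,j(s)\rangle\,ds.\tag{22}$$

For this step, reverse time on $[0,L_0]$ and extend all functions by zero to negative times, so that $z=k_\infty*j$. Let

$$\Phi_\varepsilon f(s)=\int_\varepsilon^\infty(f(s)-f(s-r))\nu_\infty(r)\,dr .$$

The truncated Marchaud formula [20, §6.1] states that $\Phi_\varepsilon(k_\infty*f)=k_\infty*\Phi_\varepsilon f=\eta_\varepsilon*f$. Here $\eta_\varepsilon(s)=\eta(s/\varepsilon)/\varepsilon$, and $\eta(s)=c_\beta(s^\beta-(s-1)_+^\beta)/s$ is a probability density on $(0,\infty)$.

The subgradient inequality gives $\Phi_\varepsilon[H_\infty(z)]\le\langle y-y^\star,\Phi_\varepsilon z\rangle$. Convolving with $k_\infty$ yields

$$\eta_\varepsilon*H_\infty(z)\le k_\infty*\langle y-y^\star,\eta_\varepsilon*j\rangle .$$

As $\varepsilon\to0$, the functions $\eta_\varepsilon*j$ converge to $j$ in $L^1(0,L_0)$ and stay uniformly bounded near $L_0$. Evaluating at $L_0$ proves (22).

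*Step 3: contradiction.* If $L_0<L$, then $j=-\Psi(y)$. The right side of (22) is then nonpositive, which is impossible.

If $L_0=L$, then (22) is the rescaled inequality (10), with no disturbance and with $\Lambda(s,r)=\langle y(s)-y^\star,z(r)\rangle$. This $\Lambda$ satisfies both bounds in (11), with $H_\infty$ in place of $H$. The kernel bounds in Step 1 of Lemma 3 pass to the limit, so (13) holds with $a=1$. The bound (14) holds for the average of $\Psi(\hat Y)=-\Phi Z$, and passes to the limit because $\Psi$ is affine. Step 3 of Lemma 3 now gives the same contradiction. This proves the claim.

*Step 4: moments.* Since $\beta<1/2$, both $k$ and $k'$ are square integrable. BDG gives $\|N_t\|_q\le C_q\sigma$, and $\|N_t-N_s\|_q\le C_q\sigma|t-s|^{1/2}$ for $|t-s|\le1$. By Kolmogorov's criterion, the supremum of $|N|$ over any unit interval has $L^q$ norm at most $C_q\sigma$. Summing high moments over these intervals shows that

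$$\Xi'=\sup_{u\ge0}(1+u)^{-\kappa/2}|N_{T-u}|\quad\text{satisfies}\quad\|\Xi'\|_q\le C_q\sigma .$$

Define $R_*$, the contact lag $u$ and the record height $R$ as in the proof of Theorem 2. If $R_*\ge1$, then

$$1+u+L\tau(R)\le C(\tau(R_*)+u)=C\tau(R_*)(R/R_*)^{1/\kappa}\le CR^{1/\kappa}.$$

If also $R_*\ge(1+\rho(x_0))/\delta'$, the claim gives $\delta'R\le C\,\Xi'R^{1/2}$. In all cases, therefore, $R_*\le C(x_0)+C(\Xi')^2$. Since $|\hat X_T-x^\star|\le CR_*+|N_T|$, the required moment bound follows. ∎
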